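# Stationary Gaussian processes: rearrangement of the weight in weighted sup-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a sample continuous, centered, stationary Gaussian process on the line whose covariance $r$ tends to zero at infinity. Let $w^*$ denote the symmetric decreasing rearrangement of a weight $w$. We prove that $\sup w^*|\xi+m|$ is stochastically smaller than $\sup w|\xi+m|$, for all compactly supported weights and all constants $m$, if and only if $r$ is the Green function of a possibly killed Lévy process with symmetric decreasing Lévy density. Equality then occurs only for translates of $w^*$. If $r$ has compact support, as it does for compactly supported kernels in density estimation, the inequality fails even for $m=0$. For weights bounded by one, it then holds up to a universal multiple of the probability of an exceedance in an interval whose length is the range of dependence.

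*Mathematics Subject Classification:* Primary 60G15; secondary 60E15, 60G70, 62G07

*Key words and phrases:* Weighted sup-norm – Rearrangement – Polarization – Green function – Kernel density estimator

## 1. Introduction

Giné, Koltchinskii and Sakhanenko (2004), extending Bickel and Rosenblatt (1973), reduced the weighted uniform deviation of a kernel density estimator to the variable $\sup_t w(t/T)|\xi(t)|$. Here $\xi$ is a stationary Gaussian process with covariance $\int K(x)K(x+t)\,dx$, the kernel $K$ has compact support, and $T$ is the inverse bandwidth. Under regularity conditions they obtained a double exponential limit, with normings $A_T$ defined by

$$\int_{\mathbf R}\Psi_\alpha\big(A_T/w(y)\big)\,dy=\frac1T,\qquad \Psi_\alpha(u)=\text{const}\cdot u^{2/\alpha-1}e^{-u^2/2}.\tag{1.1}$$

This equation involves only the lengths of the level sets of $w$. One wide peak and many scattered narrow peaks therefore give the same limit theorem. We ask which of these equimeasurable weights has the smallest sup-norm before the limit is taken. The natural candidate is the symmetric decreasing rearrangement $w^*$, and the question is whether

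$$\Pr\{\|w(\xi+m)\|_\infty\le u\}\le\Pr\{\|w^*(\xi+m)\|_\infty\le u\}.\tag{1.2}$$

The constant $m$ allows a stationary process with nonzero mean.

For sample continuous processes with covariance $r$ tending to zero, our main result is that (1.2) holds for all $w,m,u$ if and only if

$$r(t)=\frac1{2\pi}\int\frac{e^{i\lambda t}}{\psi(\lambda)}\,d\lambda,\qquad \psi(\lambda)=\kappa+\sigma\lambda^2+\int(1-\cos\lambda t)J(t)\,dt,\tag{1.3}$$

with $\kappa,\sigma\ge0$ and $J$ symmetric decreasing. Thus $r$ must be the Green function of a symmetric unimodal Lévy process killed at rate $\kappa$. For example, $r(t)=e^{-|t|^\alpha}$ has the property exactly when $\alpha\le1$.

For compactly supported $r$ we prove more: (1.2) fails even with $m=0$. The failure is small. If $r$ vanishes outside $(-1,1)$ and $w\le1$, then (1.2) holds up to $C\Pr\{\sup_{[0,1]}|\xi+m|>u\}$, with $C$ universal. We do not know whether, for general $r$, the case $m=0$ alone forces (1.3).

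The closest earlier results are of three kinds. Slepian's (1962) lemma gives the one-sided analogue of (1.2) when $w$ is an indicator and $r$ is decreasing, since a compact set can be contracted onto an interval of the same measure. Šidák (1968) and Karlin and Rinott (1981) compare probabilities of symmetric rectangles under structural conditions on the covariance. Burchard and Schmuckenschläger (2001) and Bañuelos and Méndez-Hernández (2010) obtain rearrangement inequalities for exit times of Markov processes, where the rearrangement acts on space. In (1.2) it acts on time, and $\xi$ need not be Markov. We have not found this inequality, or its converse, in the literature.

The proof of sufficiency combines polarization (Baernstein and Taylor (1976), Brock and Solynin (2000)) with a splitting into even and odd parts and Griffiths' inequality. That splitting is a standard device for ferromagnets; see Messager and Miracle-Solé (1977). The link between Green functions and the signs of inverse covariance matrices is also known; see Eisenbaum and Kaspi (2006).

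Necessity goes through a Pólya–Szegő inequality for the Cameron–Martin norm. It is classical that the forms defined by (1.3) satisfy such an inequality (Watanabe (1983), Almgren and Lieb (1989)). We show that no other Cameron–Martin norm in our class does. Van Schaftingen (2014) treats a different converse, in which the form is fixed and the rearrangement varies.

Section 1.1 collects the assumptions. Section 2 proves the inequality for one reflection. Section 3 contains the main results, Theorems 3 and 4. Section 4 treats compactly supported covariances in Theorems 8 and 9. Section 5 gives applications to fractional Brownian motion and to the location of the maximum.

### 1.1. General assumptions

We assume throughout, unless stated otherwise:

**(A)** $\xi$ is a sample continuous, centered, stationary Gaussian process on $\mathbf R$, with covariance $r$ such that $r(0)>0$ and $r(t)\to0$ as $|t|\to\infty$.

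The condition to be characterized is:

**(G)** $r$ is given by (1.3), where $\kappa,\sigma\ge0$, the function $J\ge0$ is even and nonincreasing on $(0,\infty)$, $\int(1\wedge t^2)J<\infty$, and $1/\psi$ is integrable.

A *weight* is an upper semicontinuous function $w\ge0$, $w\not\equiv0$, with compact support. For $c>0$, the set $\{w^*\ge c\}$ is the closed centered interval with the same measure as $\{w\ge c\}$. It is $\{0\}$ if the latter set is null and nonempty, and it is empty if that set is empty. For continuous $h$ vanishing at infinity, we define $h^*$ by applying the same rule to $h\vee0$; it is continuous.

We write $\|x\|_A=\sup_A|x|$. The Cameron–Martin space $\mathcal H$ of $\xi$ is the Hilbert space with reproducing kernel $r(s-t)$. By (A), its elements are continuous and vanish at infinity. We use the following standard facts (Bogachev (1998)).

* For symmetric Borel sets $A$ and $h\in\mathcal H$, we have $\Pr\{\xi\in h+A\}\ge e^{-\|h\|_{\mathcal H}^2/2}\Pr\{\xi\in A\}$.
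* On compact intervals, $\xi/b$ satisfies the large deviation principle with speed $b^2$ and good rate function $\frac12\|h\|^2_{\mathcal H}$, minimized over extensions $h$ to $\mathbf R$.
* A continuous centered Gaussian process on a compact set, with variances at most $v$, exceeds $b$ with probability at most $e^{-b^2(1+o(1))/(2v)}$.

If $\xi$ has a spectral density, then $\mathcal H$ is dense in $C[-R,R]$ for every $R$. Indeed, an annihilating measure would have an entire Fourier transform vanishing on a set of positive measure. In this case the finite dimensional distributions are nondegenerate, and nonempty open subsets of $C[-R,R]$ have positive probability.

## 2. The reflection inequality

Let $X=\xi+m$. For $x\ge0$ set

$$S(x)=\tfrac12\big(X(-x)+X(x)\big),\qquad U(x)=\tfrac12\big(X(-x)-X(x)\big).$$

These processes are independent. Their means are $m$ and $0$, and their covariances are $\frac12(r(x-y)\pm r(x+y))$.

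**Lemma 1.** *Assume (G). Let $F\subset[0,\infty)$ be finite, and let $Q_S$, $Q_U$ be the inverse covariance matrices of $S$ on $F$ and of $U$ on $F\setminus\{0\}$. Both have nonpositive off-diagonal entries, and $Q_S\mathbf 1\ge0$ coordinatewise.*

*Proof.* The conclusions survive the limit $\psi+\varepsilon\to\psi$, so we may assume $\kappa>0$. By Plancherel's theorem, $\mathcal H$ then consists of the continuous versions of the functions for which

$$\|h\|_{\mathcal H}^2=\kappa\int h^2+\sigma\int h'^2+\frac12\iint(h(x)-h(y))^2J(x-y)\,dx\,dy<\infty .$$

The covariances of $S$ and $U$ are the reproducing kernels of the even and odd subspaces. Hence $z^TQ_Sz$ is the least value of $\|h\|_{\mathcal H}^2$ over even $h$ with values $z$ on $F$. The same holds for $Q_U$ with odd $h$.

The maps $h\mapsto|h|$ and $h\mapsto h\wedge1$ do not increase the norm. For odd $h$, the last term in the norm equals

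$$\iint_{x,y>0}\Big[J(x-y)\big(h(x)-h(y)\big)^2+J(x+y)\big(h(x)+h(y)\big)^2\Big]dx\,dy .$$

Since $J(x-y)\ge J(x+y)$, the map $h\mapsto\operatorname{sgn}(x)|h(x)|$ does not increase the norm of an odd function.

Both quadratic forms are therefore no larger at $e_i+e_j$ than at $e_i-e_j$, which gives the signs off the diagonal. The form of $Q_S$ is no larger at $\mathbf 1$ than at $\mathbf 1+\varepsilon e_i$. Letting $\varepsilon\downarrow0$ gives $Q_S\mathbf 1\ge0$. □

The *polarization* $w^a$ of $w$ toward one of the half-lines with endpoint $a$ is defined as follows. For each $x>0$, it puts the larger of the values $w(a\pm x)$ in that half-line and the smaller in the other, and $w^a(a)=w(a)$. It is a weight, and $(w^a)^*=w^*$.

**Theorem 2.** *Assume (A) and (G). For all weights $w$, all $a,m\in\mathbf R$ and all $u>0$,*

$$\Pr\{\|wX\|_\infty\le u\}\le\Pr\{\|w^aX\|_\infty\le u\}.$$

*The inequality is strict if $w(a+x)-w(a-x)$ takes both signs for $x>0$.*

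*Proof.* By stationarity and symmetry we may take $a=0$, $m\ge0$, and the half-line $(0,\infty)$. Write $N(w)=\{\|wX\|_\infty\le u\}$, and let $\overline w(x)$ and $\underline w(x)$ be the larger and the smaller of $w(\pm x)$.

*Step 1.* Fix a finite $F\subset[0,\infty)$, and let $\mathcal A_F$ be generated by $|S|$ and $|U|$ on $F$. Given $\mathcal A_F$, the sign vectors of $S$ and $U$ are independent. By Lemma 1, each has a law proportional to

$$\exp\Big(\sum_{i<j}c_{ij}\eta_i\eta_j+\sum_ic_i\eta_i\Big),\qquad \eta_i=\pm1,\quad c_{ij},c_i\ge0 .$$

Expanding the exponential shows that every product of the $\eta_i$ has nonnegative mean. This is the first inequality of Griffiths (1967) and Kelly and Sherman (1968). With $\epsilon_x=\operatorname{sgn}(S(x)U(x))$, we obtain

$$E\Big[\prod_{x\in I}\epsilon_x\Bigm|\mathcal A_F\Big]\ge0\qquad(I\subset F\setminus\{0\}).\tag{2.1}$$

The two numbers $|X(\pm x)|$ are $|S(x)|+|U(x)|$ and $\big||S(x)|-|U(x)|\big|$. The smaller one is at $+x$ exactly when $\epsilon_x=1$.

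Consider the indicator that $w^0|X|\le u$ at both points $\pm x$. It is at least as large for $\epsilon_x=1$ as for $\epsilon_x=-1$. It therefore has the form $\alpha_x+\beta_x\epsilon_x$, with $\mathcal A_F$-measurable $\alpha_x,\beta_x\ge0$. The corresponding indicator for $w$ is $\alpha_x\pm\beta_x\epsilon_x$, with a deterministic sign. The constraint at $0$ is common to both weights, and it is $\mathcal A_F$-measurable if $0\in F$.

Multiply over $x\in F$, expand, and apply (2.1). Conditionally on $\mathcal A_F$, the constraints on $\pm F$ are at least as likely to hold for $w^0$ as for $w$.

Now let $F$ increase to a countable set containing $0$ over which the points $(x,w(x),w(-x))$ are dense in the set of all such points. Sample continuity and a monotone class argument give

$$\Pr(N(w)\cap A)\le\Pr(N(w^0)\cap A)\qquad\text{for all }A\in\sigma(|S|,|U|).\tag{2.2}$$

This proves the inequality.

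*Step 2.* Suppose that $w(x_1)>w(-x_1)$ and $w(x_2)<w(-x_2)$, with $x_1,x_2>0$. Let $[-R,R]$ contain the support of $w$, and take $0<\delta<x_1\wedge x_2$. Let $A\in\sigma(|S|,|U|)$ be the event on which all of the following hold:

* $\underline w\,(|S|+|U|)<u$ and $\|w\|_\infty\big||S|-|U|\big|<u$ on $[0,R]$;
* $\|w\|_\infty(|S|+|U|)<u$ on $[0,\delta]$;
* $\overline w\,(|S|+|U|)>u$ at $x_1$ and at $x_2$;
* $|SU|>0$ on $[\delta,R]$.

These conditions define an open subset of $C[-R,R]$. To see that it is nonempty, let $g_0=u/(2\|w\|_\infty)$. By upper semicontinuity, we can add two narrow bumps to $g_0$ and obtain a continuous $g\ge g_0$ with $g=g_0$ on $[0,\delta]$, $\underline wg<u$, and $\overline w(x_i)g(x_i)>u$. The path $X(x)=g(x)$, $X(-x)=g_0e^{-x}$ satisfies the conditions. Hence $\Pr(A)>0$.

On $A$, the sign $\epsilon_x$ is constant on $[\delta,R]$. Whichever it is, $N(w)$ fails, either at $x_1$ or at $-x_2$. If the sign is $+1$, then $N(w^0)$ holds. The symmetry $U\mapsto-U$ shows that this case has probability $\Pr(A)/2$. Applying (2.2) to $A^c$ gives $\Pr N(w^0)-\Pr N(w)\ge\Pr(A)/2$. □

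## 3. Rearrangement of the weight: necessary and sufficient conditions

**Theorem 3.** *Assume (A) and (G). Then (1.2) holds for every weight $w$, every $m\in\mathbf R$ and every $u>0$. Equality for one pair $(m,u)$ holds if and only if $w$ is a translate of $w^*$.*

*Proof.* Suppose first that $w$ is continuous. Then $w^*$ is a uniform limit of functions obtained from $w$ by finitely many polarizations toward half-lines containing the origin (Brock and Solynin (2000), Van Schaftingen (2006)). Their supports stay in a fixed interval. Stochastic order is preserved by limits in law, so Theorem 2 gives (1.2).

For general $w$, take continuous weights $w_k\downarrow w$. Then $\|w_kX\|_\infty\downarrow\|wX\|_\infty$ and $w_k^*\ge w^*$, and (1.2) follows.

Now suppose that equality holds. Since $(w^a)^*=w^*$, equality holds in Theorem 2 for every $a$. So, for each $a$, the difference $w(a+x)-w(a-x)$ has one sign on $x>0$.

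Let $c$ be the midpoint of the convex hull of the set where $w$ is maximal. Testing at the endpoints of this hull shows that the difference is nonnegative for $a<c$ and nonpositive for $a>c$. Taking $a=(s+t)/2$, we find that $|s-c|<|t-c|$ implies $w(s)\ge w(t)$. By upper semicontinuity, $w$ is symmetric about $c$. Hence $w=w^*(\cdot-c)$. The converse follows from stationarity. □

**Theorem 4.** *Under (A), the following are equivalent:*

*(i) inequality (1.2) holds for all weights $w$, all $m\in\mathbf R$ and all $u>0$;*

*(ii) for every $h\in\mathcal H$ we have $h^*\in\mathcal H$ and $\|h^*\|_{\mathcal H}\le\|h\|_{\mathcal H}$;*

*(iii) condition (G) holds.*

*Proof.* Theorem 3 shows that (iii) implies (i). Steps 1 and 2 derive (ii) from (i), and Steps 3 and 4 derive (iii) from (ii).

*Step 1. For $h\in\mathcal H$ and continuous $\mu\ge0$ with compact support,*

$$2\int h^*\mu-\|r*\mu\|_{\mathcal H}^2\le\|h\|^2_{\mathcal H}.\tag{3.1}$$

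Let $[-L,L]$ contain the support of $\mu$. Let $h_L^*$ be the symmetric decreasing rearrangement on $[-L,L]$ of the restriction of $h$, negative values included. Since $h$ vanishes at infinity, $h_L^*\uparrow h^*$ as $L\to\infty$.

Take $c>\|h\|_\infty$ and $\varepsilon>0$. Apply (1.2) with

$$w=\frac{1_{[-L,L]}}{c-h+\varepsilon},\qquad m=-\theta c,\qquad u=\theta .$$

The event on the left contains $\{\|\xi-\theta h\|_{[-L,L]}\le\theta\varepsilon\}$. The event on the right implies $\xi\ge\theta(h_L^*-\varepsilon)$ on $[-L,L]$. The shift inequality and Chernoff's bound for $\int\xi\mu$ give

$$e^{-\theta^2\|h\|_{\mathcal H}^2/2}\Pr\{\|\xi\|_{[-L,L]}\le\theta\varepsilon\}\le\exp\Big(-\theta^2\int(h_L^*-\varepsilon)\mu+\frac{\theta^2}2\|r*\mu\|_{\mathcal H}^2\Big).$$

Let $\theta\to\infty$, then $\varepsilon\to0$, then $L\to\infty$.

*Step 2. Removal of the restriction $\mu\ge0$.* Fix $\phi\in\mathcal H$ and a continuous $\nu$ with compact support, of arbitrary sign. Take $M>2\|\nu\|_\infty$, and put

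$$\tau_n(t)=M(1-|t|/n)_+,\qquad \chi_n=r*\tau_n,\qquad h_n=\phi+\chi_n .$$

For large $n$ we have $\tau_n+\nu\ge0$. The Hardy–Littlewood inequality gives

$$\int h_n^*\tau_n\ge\int h_n\tau_n=\langle\phi,\chi_n\rangle_{\mathcal H}+\|\chi_n\|_{\mathcal H}^2 .$$

Insert this in (3.1), with $h=h_n$ and $\mu=\tau_n+\nu$, and expand both norms. After cancellation,

$$2\int(h_n^*-\chi_n)\nu-\|r*\nu\|_{\mathcal H}^2\le\|\phi\|_{\mathcal H}^2 .\tag{3.2}$$

Since $0\le\hat\tau_n(\lambda)\le4M/(n\lambda^2)$, the spectral representation of $r$ yields

$$0\le\chi_n(0)-\chi_n(t)\le2Mr(0)t^2/n .\tag{3.3}$$

For each fixed $L$ it follows that $\phi_L^*-o(1)\le h_n^*-\chi_n(0)\le\phi^*$ on $[-L,L]$. Hence $h_n^*-\chi_n\to\phi^*$, boundedly on compact sets.

Pass to the limit in (3.2) and optimize over multiples of $\nu$. This gives $|\int\phi^*\nu|\le\|\phi\|_{\mathcal H}\|r*\nu\|_{\mathcal H}$. By the Riesz representation theorem, some $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le\|\phi\|_{\mathcal H}$ satisfies $\int g\nu=\int\phi^*\nu$ for all $\nu$. Then $g=\phi^*$, which proves (ii).

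*Step 3. The resolvent.* Assume (ii). Since $r^*(0)=r(0)=\|r\|_{\mathcal H}^2$,

$$\|r^*-r\|_{\mathcal H}^2=\|r^*\|_{\mathcal H}^2-2r^*(0)+r(0)\le0 .\tag{3.4}$$

So $r$ is symmetric decreasing, and its distributional derivative is a finite measure. The spectral measure has no atom at $0$, by (A). It therefore has a density $\varrho/(2\pi)$, with $\varrho$ continuous off the origin, and $\|h\|^2_{\mathcal H}=\frac1{2\pi}\int|\hat h|^2/\varrho$.

For $a>0$, give $\mathcal H\cap L_2$ the squared norm $\|h\|_{\mathcal H}^2+a\|h\|_2^2$. Its reproducing kernel $r_a$ has Fourier transform $\varrho/(1+a\varrho)\le1/a$. This norm also satisfies (ii), because $\|h^*\|_2\le\|h\|_2$. By the argument (3.4), $r_a$ is nonnegative and symmetric decreasing.

Moreover $\int r_a(t)e^{-\varepsilon t^2}dt\le1/a$ for all $\varepsilon>0$, so $\int r_a\le1/a$. Put $J_a=a^2r_a$ and $\kappa_a=a-\int J_a\ge0$. For $\lambda\neq0$,

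$$\psi_a(\lambda):=\kappa_a+\int(1-\cos\lambda t)J_a(t)\,dt=\frac a{1+a\varrho(\lambda)}\ \uparrow\ \frac1{\varrho(\lambda)}\quad\text{as }a\to\infty .$$

*Step 4. The limit.* The functions $\sqrt{\psi_a}$ are even and subadditive. They are uniformly bounded on some interval, because $\varrho$ is bounded below on one. Consequently

$$\psi_a(\lambda)\le C(1+\lambda^2)\quad\text{uniformly in }a.\tag{3.5}$$

Averaging over $|\lambda|\le1$ bounds $\kappa_a$ and $\int(1\wedge t^2)J_a$. By monotonicity, $J_a(t)\le C/(|t|\wedge|t|^3)$.

Along a subsequence, $\kappa_a$ converges, $J_a$ converges almost everywhere to a symmetric decreasing $J$, and the measures $(1\wedge t^2)J_a\,dt$ converge weakly on $[-\infty,\infty]$. Their limit is $(1\wedge t^2)J\,dt$ plus possible atoms at $0$ and $\pm\infty$.

The atom at $0$ contributes a term $\sigma\lambda^2$ to $\lim\psi_a$. The atoms at infinity contribute a nonnegative constant, since monotonicity gives

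$$\Big|\int_R^\infty\cos(\lambda t)J_a(t)\,dt\Big|\le\frac{2J_a(R)}{|\lambda|}\le\frac{2C}{R|\lambda|}\qquad(R\ge1).$$

Thus $1/\varrho$ has the form (1.3). □

*Remark.* Condition (G) holds for every completely monotone covariance $r(t)=\int_{(0,\infty)}e^{-a|t|}\mu(da)$. Indeed, $\varrho$ is then a Stieltjes function of $\lambda^2$, so $1/\varrho$ is a Bernstein function of $\lambda^2$ (Schilling, Song and Vondraček (2012), Chapter 7). This gives (1.3), with $J$ a mixture of centered normal densities.

Conversely, (G) implies $\psi\le C(1+\lambda^2)$, and hence $r(0)-r(t)\ge c(1-e^{-|t|})$. These two observations settle the example $e^{-|t|^\alpha}$ of the Introduction.

The phenomenon is confined to the line. In the next statement, rearrangements are defined with balls.

**Corollary 5.** *Let $\xi$ be a sample continuous, centered, stationary Gaussian field on $\mathbf R^d$, $d\ge2$, with integrable covariance $r\not\equiv0$. Then (1.2) fails for some $w$, $m$ and $u$.*

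*Proof.* Otherwise repeat the proof above, with balls in place of intervals. In Step 2 take $\tau_n=M\tau(\cdot/n)$, where $\tau=1_B*1_B/|B|$ and $B$ is the unit ball. This function is radially decreasing, positive definite and Lipschitz. So (3.3) holds with the bound $CM\|r\|_1|t|/n$.

The function $\varrho=\hat r$ is continuous, and we reach (3.5) as before. Thus $\varrho\ge c/(1+|\lambda|^2)$. This contradicts the integrability of $\varrho$. □

## 4. The Gaussian processes of kernel density estimation

We now suppose that $r$ has compact support. After rescaling,

$$r(0)=1,\qquad\max\operatorname{supp}r=1 .\tag{4.1}$$

Restrictions of $\xi$ to sets at distance at least $1$ are then independent. The proof of necessity in Theorem 4 used large means. To treat $m=0$, we study two exceedances separated by a gap.

Call $h\in\mathcal H$ *$d$-admissible* if there are $p,q$ with $q-p\ge d$, $|h(p)|=|h(q)|=1$ and $\|h\|_{[p,q]}\le1$. For $d>0$ put

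$$I(d)=\inf\{\tfrac12\|h\|_{\mathcal H}^2:\ h\text{ is }d\text{-admissible}\}.$$

This function is nondecreasing. If $q-p\ge1$, then $\|h\|^2_{\mathcal H}\ge h(p)^2+h(q)^2=2$. In particular $I(d)\ge1$ for $d\ge1$.

**Lemma 6.** *Under (4.1), $I(d)<1$ for some $d>0$.*

*Proof.* Suppose that $x>0$ and $r(x)\ne0$, and let

$$h=r(\cdot+x/2)+\operatorname{sgn}(r(x))\,r(\cdot-x/2).$$

Then $|h|$ is even, $|h(\pm x/2)|=1+|r(x)|$, and $\|h\|_{\mathcal H}^2=2(1+|r(x)|)$. If $|h(0)|\le1+|r(x)|$, the maximum of $|h|$ is attained at two distinct points. In that case $h/\|h\|_\infty$ proves the lemma.

To find such an $x$, write $r_j=r(j/4)$. Positive definiteness gives

$$T(\theta)=1+2r_1\cos\theta+2r_2\cos2\theta+2r_3\cos3\theta\ge0 .$$

From $T(\pi/2)\geq0$ and $T(0)+T(\pi)\ge0$ we get $|r_2|\le1/2$, an inequality of Boas and Kac (1945). There are three cases.

* If $|r_2|<1/2$, take $x$ close to $1$ with $r(x)\neq0$.
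* If $r_2=-1/2$, take $x=1/2$; then $h(0)=0$.
* If $r_2=1/2$, then $T(\pi/2)=0$. So $T'(\pi/2)=0$, that is, $r_3=r_1/3$. Now $T(0),T(\pi)\ge0$ give $|r_1|\le3/4$, and $x=1/2$ works. □

For a level $b$, let $N_A=\{\|\xi\|_A\le b\}$ and $D_A=N_A^c$. For $0<s\le1<y<2$ put

$$G_s=D_{[0,s]}\cap N_{[s,y]}\cap D_{[y,2]},\qquad B=\{\|\xi\|_{[-1,0]}\le1\}.$$

**Lemma 7.** *Assume (A) and (4.1), and let $d=y-s$. As $b\to\infty$, we have $\Pr(G_s)\le e^{-b^2(I(d)+o(1))}$. If moreover $s<1$, $I(d)<1$ and $I$ is continuous at $d$, then*

$$\Pr(G_s)=e^{-b^2(I(d)+o(1))},\qquad\Pr(G_s\cap B)=o(\Pr(G_s)).$$

*Proof.* On $G_s$, the path $\xi/b$ lies in the closed set

$$\overline G=\{h:\ \|h\|_{[0,s]}\ge1,\ \|h\|_{[s,y]}\le1,\ \|h\|_{[y,2]}\ge1\}.$$

Each $h\in\overline G\cap\mathcal H$ is $d$-admissible, with $p\in[0,s]$ and $q\in[y,2]$. This gives the upper bound.

For the lower bound, take $d'>d$ close to $d$ and a $d'$-admissible $h$ with $\frac12\|h\|^2_{\mathcal H}<1$ close to $I(d)$. Then $q-p<1$, so after a translation $0<p<s<y<q<2$. Since $\mathcal H$ is dense in $C[0,2]$, an arbitrarily small perturbation in $\mathcal H$ makes $|h|>1$ at $p$ and $q$, and $|h|<1$ on $[s,y]$. These conditions are open, and the large deviation lower bound applies.

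For the last assertion, goodness of the rate function reduces the problem to the following claim: *no $h\in\overline G$ with $\frac12\|h\|_{\mathcal H}^2=I(d)$ vanishes on $[-1,0]$.*

Suppose that such an $h$ exists. Take $p\in[0,s]$ and $q\in[y,2]$ as above, and assume $h(p)=1$. By minimality, $h$ belongs to the closed span of the functions $r(\cdot-x)$, $x\in[p,q]$. So it also vanishes on $(-\infty,-1]$. Therefore $h$ is orthogonal to

$$V=\{r*\chi:\ \chi\in C_c^\infty(-\infty,0)\}.$$

The functions in $V$ are smooth and vanish on $[1,\infty)$. Their restrictions to $[0,1]$ are dense in

$$Z=\{\phi\in C^1[0,1]:\phi(1)=\phi'(1)=0\}.$$

Indeed, suppose a finite measure $\nu$ on $[0,1)$ annihilates their derivatives. Then $r*\nu$ is constant on $(-\infty,0)$, and hence zero there. By Titchmarsh's convolution theorem, a nonzero $\nu$ would give $\min\operatorname{supp}(r*\nu)=-1+\min\operatorname{supp}\nu<0$. So $\nu=0$.

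Since $|r(q-p)|<1$, we have $\|h\|_{\mathcal H}>1$. Let $\varphi$ be a narrow centered normal density and set

$$k_0=h(q)\,(r*\varphi)(\cdot-q)/(r*\varphi)(0).$$

Then $k_0$ is smooth, $k_0(q)=h(q)$, and $|k_0|<1$ off $q$. Also $\langle k_0,h\rangle_{\mathcal H}$ is close to $1$, and so is smaller than $\|h\|_{\mathcal H}^2$.

In the affine hyperplane $\{\phi\in Z:(k_0+\phi)(p)=1\}$, the conditions

$$(k_0+\phi)'(p)<0,\qquad |k_0+\phi|<1\ \text{ on }(p,1]$$

define a nonempty open set. A dense subspace meets a closed affine hyperplane densely, so some $v\in V$ lies in this set. The function $k=k_0+v$ agrees with $h$ at $p$ and $q$. It satisfies $\|k\|_{[p,q]}\le1$ and $\langle k,h\rangle_{\mathcal H}<\|h\|_{\mathcal H}^2$. For small $\varepsilon$, the function $(1-\varepsilon)h+\varepsilon k$ is thus $d$-admissible and has smaller norm than $h$. This is a contradiction. □

**Theorem 8.** *Assume (A), and suppose that $r$ has compact support. Then there is a weight $w$ with two nonzero values such that*

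$$\Pr\{\|w\xi\|_\infty\le1\}>\Pr\{\|w^*\xi\|_\infty\le1\}.$$

*Proof.* We may assume (4.1). Let $\zeta$ be the continuous version of the conditional expectation of $\xi$ given its restriction to $[-1,0]$. It is independent of $\xi^0=\xi-\zeta$, equals $\xi$ on $[-1,0]$, and vanishes on $[1,2]$. Its variance at $x$ tends to zero as $x\to1$.

By Lemma 6, there is a continuity point $d_0\in(0,1)$ of $I$ with $I(d_0)<1$. Put $y=1+d_0$ and $\rho=\max_{t\ge d_0}|r(t)|<1$. Choose $\delta\in(0,1)$ and $c>0$ such that

$$\frac{(1-\delta)^2}{1+\rho}>\frac12+c .$$

Then choose $s\in(0,1)$ close to $1$ so that, with $d=y-s$, the function $I$ is continuous at $d$ and

$$I(d)<\min\{1,I(d_0)+c\},\qquad\sup_{[s,1]}\operatorname{Var}\zeta\le\delta^2/2 .\tag{4.2}$$

We shall take $w=1_{[-1,0]}\vee b^{-1}1_{[y-5,y]}$ with $b$ large. A translate of $w^*$ is $1_{[-1,0]}\vee b^{-1}1_{[-3,2]}$. Let $g=1_B-\Pr(B)$ and $\Gamma(A)=E[g;N_A]$. By stationarity, the difference of the two probabilities in the theorem is

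$$\Delta=\Gamma([y-5,y])-\Gamma([-3,2]).$$

*Step 1. Reduction to one side.* We have

$$\Gamma([-3,y])-\Gamma([y-5,y])=E[g;N_{[-3,y]}\cap D_{[y-5,-3]}].$$

Replacing $N_{[-3,y]}$ by $N_{[-3,-2]\cup[1,y]}$ makes this expectation zero, by independence. The error is at most $\Pr(D_{[-2,1]})\Pr(D_{[-4,-3]})$. Similarly,

$$\Gamma([-3,y])-\Gamma([-3,2])=E[g;N_{[-3,y]}\cap D_{[y,2]}].$$

Here we replace $N_{[-3,y]}$ by $N_{[0,y]}$, with error at most $\Pr(D_{[-3,0]})\Pr(D_{[y,2]})$. Now $N_{[s,y]}\cap D_{[y,2]}$ is the disjoint union of $N_{[0,y]}\cap D_{[y,2]}$ and $G_s$. Hence

$$\Delta\ge\Pr(B)\Pr(G_s)-\Pr(G_s\cap B)+E[g;N_{[s,y]}\cap D_{[y,2]}]-e^{-b^2(1+o(1))}.$$

By Lemma 7 and (4.2), it suffices to prove

$$E[g;N_{[s,y]}\cap D_{[y,2]}]\ge-e^{-b^2(I(d_0)+c+o(1))}-e^{-b^2(1+o(1))}.\tag{4.3}$$

*Step 2. Decomposition into convex sets.* Let $\mathbf T=\theta\mathbf Z$, where $\theta=2^{-n}<d_0$. For $t\in\mathbf T\cap(y,2]$ and $e=\pm1$, consider the convex set

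$$C=\{x:\ |x|\le b\text{ on }\mathbf T\cap[s,t),\ e\,x(t)>b\}.$$

Define $C'\supset C$ in the same way, with $[1,t)$ in place of $[s,t)$. As $(t,e)$ varies, the sets $C'$ are disjoint.

For continuous $z$ vanishing on $[1,2]$, write

$$F_C(z)=\Pr\{\xi^0+z\in C\}=\omega_C-R_C(z),$$

where $\omega_C=\Pr\{\xi\in C'\}$ and $R_C(z)=\Pr\{\xi^0+z\in C'\setminus C\}$. By Prékopa's theorem, $\Phi_C(z)=\sqrt{F_C(z)F_C(-z)}$ is even and log-concave. Also

$$0\le\tfrac12\big(F_C(z)+F_C(-z)\big)-\Phi_C(z)\le\frac{R_C(z)^2+R_C(-z)^2}{2\omega_C}.$$

The Gaussian correlation inequality (Royen (2014)) says that symmetric convex sets are positively correlated under a centered Gaussian law. Applied to $B$ and the level sets of $\Phi_C$, it gives $E[\Phi_C(\zeta)\mid B]\ge E\Phi_C(\zeta)$. Since $\zeta$ is symmetric, both with and without conditioning on $B$, we obtain

$$\Pr\{\xi\in C\mid B\}\ge\Pr\{\xi\in C\}-E R_C(\zeta)^2/\omega_C .\tag{4.4}$$

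*Step 3. For large $b$, uniformly in $n$ and $C$,*

$$R_C(z)\le e^{-cb^2}\omega_C\quad\text{whenever }\|z\|_{[s,1]}\le\delta b .\tag{4.5}$$

For the numerator, the symmetry of $\zeta$ gives

$$R_C(z)\le\Pr\{\xi^0\in C',\|\xi^0\|_{[s,1]}>(1-\delta)b\}\le2\Pr\{\xi\in C',\|\xi\|_{[s,1]}>(1-\delta)b\}\le2\Pr(W_t),$$

where

$$W_t=\{|\xi(t)|>b,\ \|\xi\|_{\mathbf T\cap[t-d_0,t)}\le b,\ \|\xi\|_{[t-2,t-d_0]}>(1-\delta)b\}.$$

The events $W_t$, $t\in\mathbf T$, all have the same probability. Those with $t\in[0,d_0]$ are disjoint, and there are at least $d_0/\theta$ of them. On their union, $|\xi(x)|+|\xi(x')|>2(1-\delta)b$ for some $x,x'\in[-2,1]$ with $|x-x'|\ge d_0$. For such pairs $\operatorname{Var}(\xi(x)\pm\xi(x'))\le2(1+\rho)$. Hence

$$\Pr(W_t)\le\theta\exp\Big(-b^2\Big(\frac{(1-\delta)^2}{1+\rho}+o(1)\Big)\Big).$$

For the denominator, $2\omega_C\ge\omega:=\Pr\{|\xi(0)|>b,\ \|\xi\|_{\mathbf T\cap[-1,0)}\le b\}$. On $\{|\xi(0)|>b\}\cap N_{[-2,-1]}$, the first grid exceedance in $(-1,0]$ is preceded by a unit interval with no grid exceedance. Therefore

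$$\omega/\theta\ge\Pr\{|\xi(0)|>b\}\Pr(N_{[-2,-1]})=e^{-b^2(1/2+o(1))}.$$

The choice of $\delta$ and $c$ now gives (4.5).

*Step 4. Conclusion.* Since $R_C\le\omega_C$ and $\sum_C\omega_C\le1$, (4.5) yields

$$\sum_CER_C(\zeta)^2/\omega_C\le e^{-cb^2}\sum_C\Pr\{\xi\in C'\setminus C\}+\Pr\{\|\zeta\|_{[s,1]}>\delta b\}.$$

Let $n\to\infty$ with $b$ fixed. The indicator of $\{\xi\in\bigcup C\}$ converges to that of $N_{[s,y]}\cap D_{[y,2]}$. The sum on the right converges to $\Pr(D_{[s,1]}\cap N_{[1,y]}\cap D_{[y,2]})$, which is at most $\Pr(G_1)$.

By Lemma 7, $\Pr(G_1)\le e^{-b^2(I(d_0)+o(1))}$. By (4.2), the last term on the right is at most $e^{-b^2(1+o(1))}$. Summing (4.4) over $C$ and multiplying by $\Pr(B)$ proves (4.3). □

The next theorem bounds the amount by which (1.2) can fail. It applies to $Y=|\xi+m|$ under (4.1), but Gaussianity plays no role in it.

**Theorem 9.** *Let $Y\ge0$ be a sample continuous stationary process whose restrictions to sets at distance at least $1$ are independent. Put $p(x)=\Pr\{\|Y\|_{[0,1]}>x\}$. There is a universal constant $C$ such that, for every weight $w\le1$ and every $u>0$,*

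$$\Pr\{\|wY\|_\infty\le u\}\le\Pr\{\|w^*Y\|_\infty\le u\}+Cp(u).$$

*Proof.* Write $p=p(u)$. We may assume $0<p\le1/8$. Call $t$ a *peak* if it is the leftmost maximum point of $Y$ on $[t-2,t+2]$. Distinct peaks are more than $2$ apart. Let $\nu(x)$ be the mean number of peaks of height greater than $x$ per unit length.

Suppose that $Y(t)>u$ for some $t\in[k,k+1]$, while $Y\le u$ on the flanks $[k-3,k-1]\cup[k+2,k+4]$. Then the leftmost maximum point on $[k-3,k+4]$ is a peak $t'$ with

$$t'\in(k-1,k+2),\qquad Y(t')\ge Y(t).\tag{4.6}$$

The condition on the flanks is independent of $Y|_{[k,k+1]}$ and has probability at least $1-4p\geq 1/2$. Thus

$$\nu(x)\le p(x)\le6\nu(x)\qquad(x\ge u).\tag{4.7}$$

Let $b\ge u$ be a Borel function which is infinite outside a bounded set. Let $W_b$ count the peaks with $Y(t)>b(t)$. By stationarity, its mean is $\lambda(b)=\int\nu(b(t))\,dt$. It is a sum of indicators $I_k$, one for each interval $[k,k+1)$. We have $EI_k\le p$, and $I_k$ is independent of $\{I_j:|j-k|\ge6\}$.

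Consider peaks of height greater than $x$ that have an exceedance of $u$ at a distance in $[2,6]$. By independence, their mean number per unit length is at most $10p\cdot p(x)$. With (4.7), this gives

$$\sum_{|j-k|\le5}EI_j\,EI_k\le11p\lambda(b),\qquad\sum_{0<|j-k|\le5}EI_jI_k\le600p\lambda(b).$$

By Theorem 1 of Arratia, Goldstein and Gordon (1989), the sum of these two quantities, divided by $\lambda(b)$, bounds the error of the Poisson approximation at zero. So

$$|\Pr\{W_b=0\}-e^{-\lambda(b)}|\le Cp .\tag{4.8}$$

Put $b^*=u/w^*$ and $\lambda=\lambda(u/w)=\lambda(b^*)$. Then $\Pr\{\|wY\|_\infty\le u\}\le e^{-\lambda}+Cp$. If $\lambda>1/p$, we have $e^{-\lambda}\le p$ and the proof is finished. Assume $\lambda\le1/p$.

Let $\tilde b(t)=b^*((|t|-2)_+)$, so that $\lambda\le\lambda(\tilde b)\le\lambda+4p$. Let $B_k$ be the event that $Y$ exceeds $b^*$ somewhere in $[k,k+1]$ and exceeds $u$ somewhere on the flanks. By (4.6) and the monotonicity of $b^*$, if $W_{\tilde b}=0$ and $\|w^*Y\|_\infty>u$, then some $B_k$ occurs. By (4.7),

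$$\sum_k\Pr(B_k)\le24p\,\lambda(\tilde b).$$

The event $B_k$ is independent of the indicators $I_j$ with $|j-k|\ge7$. Apply (4.8) with $\tilde b$ set to $\infty$ on the other thirteen intervals. We obtain

$$\Pr\{\|w^*Y\|_\infty\le u\}\ge e^{-\lambda-4p}-Cp-24p(\lambda+4p)(e^{-\lambda+13p}+Cp)\ge e^{-\lambda}-C'p .\qquad\square$$

*Remark.* By truncation, (1.2) under (G) and Theorem 9 extend to upper semicontinuous weights that merely vanish at infinity. These include the weights of Giné, Koltchinskii and Sakhanenko (2004). Under their assumptions $p(u)=O(\Psi_\alpha(u))$ and $A_T\ge c\sqrt{\log T}$. At the levels $u=A_T+x/A_T$, the error in Theorem 9 is therefore bounded by a negative power of $T$.

## 5. Two applications

**Corollary 10.** *Let $B_\gamma$ be two-sided fractional Brownian motion with Hurst index $\gamma\le1/2$. For every weight $w$ and every $u>0$,*

$$\Pr\{\|wB_\gamma\|_\infty\le u\}\le\Pr\{\|w^*B_\gamma\|_\infty\le u\}.$$

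*Proof.* The covariance $r(t)=(2\varepsilon)^{-1}e^{-\varepsilon|t|^{2\gamma}}$ is completely monotone, so (G) holds. Apply Theorem 3 to $w\vee(u/a)1_{\{0\}}$, whose rearrangement is $w^*\vee(u/a)1_{\{0\}}$. This gives the stochastic inequality for $\xi$ conditioned on $|\xi(0)|\le a$.

Letting $a\to0$ gives it for $\xi-\xi(0)r/r(0)$. This process vanishes at $0$, and its increments have variance at most $|t-s|^{2\gamma}$. As $\varepsilon\to0$, its covariance converges to that of $B_\gamma$. It therefore converges in law to $B_\gamma$ on compact intervals, and the inequality passes to the limit. □

Samorodnitsky and Shen (2013) showed that the location of the maximum of a stationary process has a density inside the interval, and they bounded its variation. Mori, Majumdar and Schehr (2021) studied this density for the Ornstein–Uhlenbeck process. Under (G), Theorem 2 shows that it is always nondecreasing in the distance from the midpoint.

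**Corollary 11.** *Assume (A) and (G), and let $Z$ be $\xi$ or $|\xi+m|$. Let $A,A'\subset[-L,L]$ be closed intervals of equal length, with the center of $A'$ no farther from $0$ than that of $A$. Then*

$$\Pr\Big\{\max_{A'}Z=\max_{[-L,L]}Z\Big\}\le\Pr\Big\{\max_AZ=\max_{[-L,L]}Z\Big\}.$$

*Proof.* Let $Z=|\xi+m|$ and $A\neq A'$. Put $w=1_{[-L,L]}+\varepsilon1_A$ and $w'=1_{[-L,L]}+\varepsilon1_{A'}$. Polarization about the midpoint of the two centers, toward the center of $A'$, turns $w$ into $w'$. By Theorem 2, $E\log\|w'Z\|_\infty\le E\log\|wZ\|_\infty$.

The ratio

$$\frac{\log\|wZ\|_\infty-\log\|Z\|_{[-L,L]}}{\log(1+\varepsilon)}$$

lies in $[0,1]$. As $\varepsilon\downarrow0$, it tends to the indicator that the maximum is attained in $A$. The same holds for $w'$ and $A'$, and dominated convergence gives the claim. The case $Z=\xi$ follows by letting $m\to\infty$. □
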